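\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newcommand{\ttl}[1]{\textit{(#1).}}
\newcommand{\fin}{\unskip\hfill$\bullet$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\overline{\mathcal{N}}}
\newcommand{\NE}{\mathcal{NE}}

\begin{document}

\title{Stratified Population Dynamics on a Network: A Short
Convergence Analysis via Nonexpansive Maps}
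\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mandal and Tallapragada introduced three dynamics for a continuum of
agents moving on a finite network: stratified Smith dynamics, nodal
best response dynamics and network restricted payoff maximization.
Their main result states that, for twice continuously differentiable
and strictly concave cumulative payoffs, each dynamics has a unique
solution from every population state, and that this solution
approaches the set of Nash equilibria. We give a short, self-contained
proof under the same assumption. Up to a constant factor, each of the
three vector fields is a sum of displacements of maps that are
nonexpansive in the $\ell_1$ norm. For the two dynamics defined by
optimization, this follows from one chain of four inequalities, with
no need for multipliers, inverse payoff densities or support patterns.
The argument also shows that two solutions of the same dynamics never
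move apart in $\ell_1$, and that every solution converges to a single
Nash equilibrium.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} the agents of a large population move toward
better payoffs under diminishing returns, their total payoff is a
natural Lyapunov function. If the motion is specified through an
optimization problem, however, one must first show that the resulting
differential equation is well posed. This takes up most of the
analysis of the stratified population model of Mandal and
Tallapragada~\cite{MT1}. In this paper, we settle it by comparing the
optimizers at two population states, without computing either of them.

\subsection{Literature Survey}

Smith dynamics, best response dynamics and the use of a potential as a
Lyapunov function are classical in population games~\cite{Sandholm}.
Reference~\cite{MT1} adapts them to a stratified population on a
network. Its proof of well-posedness solves the
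Karush--Kuhn--Tucker (KKT) conditions for each possible support of an
optimizer, in terms of inverse payoff densities. It then shows that
the regions on which these formulas hold are closed, and glues the
formulas together. The centralized dynamics requires, in addition, the
components of an auxiliary origin-destination graph. We know of no
other proof of the result. The earlier paper~\cite{MT0} treats
quadratic payoffs and reports convergence of the best response
dynamics to an equilibrium point. The sequel~\cite{MT2} gives a
condition on the network under which the Nash equilibrium is unique.

Our tools come from two other areas. The first is load balancing.
Hajek~\cite{Hajek} studied balanced assignments and their relation to
separable convex costs. For the dependence of balanced loads on a base
load, including nonexpansiveness, see \cite{AS} and
\cite[Sec.~4.4]{DA}. Closest to our needs, Cominetti, Dose and
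Scarsini~\cite[Thm.~6]{CDS} prove that the equilibrium loads of a
nonatomic singleton congestion game with continuous, strictly
increasing costs are monotone in the demands; see
also~\cite{Fujishige}. The second area is monotone systems. Crandall
and Tartar~\cite{CT} relate order preservation to $\ell_1$
nonexpansiveness for maps that conserve mass, and Como, Lovisari and
Savla~\cite{CLS} use an $\ell_1$ contraction principle for dynamical
flow networks.

Our Lemma~\ref{lem:compare} could be deduced from \cite{CDS} and
\cite{CT}, so we do not claim it as a new fact. The device of looking
at the nodes whose load has increased is also known, and appears
in~\cite{CDS}. We apply it directly to two arbitrary states, which
avoids the continuity and localization steps used there.

\subsection{Contributions}

We reprove the main result of~\cite{MT1} for all three dynamics. The
simplification rests on two observations. First, the two dynamics
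defined by optimization come from the same problem, in which a
coalition of nodes reallocates its agents while all other agents stay
in place. Second, both the solution map of this problem and a small
Smith step along one arc are nonexpansive. One argument then gives
existence, uniqueness, the equilibrium set and convergence in all
three cases.

Beyond calculus and elementary convexity, we use only the
Picard--Lindel\"of theorem and Gr\"onwall's inequality. No result from
the papers above enters the proofs. As by-products, we obtain
convergence to a point even when the equilibria form a continuum, and
we cover payoff densities whose derivative vanishes somewhere
(Remark~\ref{rem:flat}).

\subsection{Organization}

Section~\ref{sec:setup} recalls the model and states the theorem.
Section~\ref{sec:general} proves a general convergence criterion, and
Sections~\ref{sec:ssd}--\ref{sec:nrpm} apply it to the three dynamics
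in turn. Section~\ref{sec:conclusion} concludes. The three lemmas are
proved in the appendix.

\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the $\ell_1$ norm on $\R^N$, $\e_i$ for the
$i$th unit vector and $[a]_+$ for $\max\{a,0\}$. For an index set $J$,
we put $\x(J):=\sum_{j\in J}\x_j$. The probability simplex in $\R^N$
is $\cS$. If $\x,\x'\in\cS$, then the entries of $\x-\x'$ sum to zero.
Hence
\begin{equation}\label{eq:tv}
  \x(J)-\x'(J)\le \tfrac12\|\x-\x'\| \quad\text{for every } J,
\end{equation}
with equality for $J=\{j \mid \x_j>\x'_j\}$. Statement numbers in
citations of~\cite{MT1} refer to its arXiv version of December 2020.

\section{Problem Setup}\label{sec:setup}

The model is that of~\cite{MT1}. Consider a connected, simple,
undirected graph on $\cV=\{1,\dots,N\}$. We take $N\ge2$, as there is
nothing to prove for one node. Let $\cN^i$ be the set of neighbors of
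$i$, let $\bN^i:=\cN^i\cup\{i\}$, and let
$\cA:=\{(i,j)\mid j\in\cN^i\}$ be the set of arcs. A population state
is a vector $\x\in\cS$, with $\x_i$ the fraction of agents at node
$i$. Each node has a \emph{cumulative payoff} $p_i:[0,1]\to\R$, and
our standing assumption is the following.

\smallskip
\noindent\textbf{(A1)} Every $p_i$ is of class $C^2$ and strictly
concave on $[0,1]$.
\smallskip

Thus the \emph{payoff density} $u_i:=p_i'$ is Lipschitz and strictly
decreasing. The \emph{social utility}
\[
  U(\x):=\sum_{i\in\cV}[p_i(\x_i)-p_i(0)]
\]
is concave, with gradient $u(\x):=(u_i(\x_i))_{i\in\cV}$. We call an
arc $(i,j)$ \emph{improving at} $\x$ if
\[
  \x_i>0 \quad\text{and}\quad u_j(\x_j)>u_i(\x_i).
\]
The set $\NE$ of \emph{Nash equilibria} consists of the states at
which no arc is improving.

Given outflows $\delta_{ij}(\x)\ge0$ along the arcs, the state follows
the \emph{flow balanced dynamics}
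\begin{equation}\label{eq:dyn}
  \dot\x=\F(\x):=\sum_{(i,j)\in\cA}\delta_{ij}(\x)\,(\e_j-\e_i).
\end{equation}
A solution is a $C^1$ curve in $\cS$ that satisfies~\eqref{eq:dyn}.
There are three choices of outflows.

\begin{itemize}
\item \emph{Stratified Smith dynamics (SSD):}
\begin{equation}\label{eq:ssd}
  \delta_{ij}(\x)=\int_0^{\x_i}[u_j(\x_j)-u_i(y)]_+\,\mathrm{d}y .
\end{equation}

\item \emph{Nodal best response dynamics (NBRD):}
$\delta_{ij}=\bd_{ij}$, where, separately for each $i$, the vector
$(\bd_{ij})_{j\in\bN^i}$ maximizes
\begin{equation}\label{eq:nbrd}
  p_i(\bd_{ii})-p_i(0)
  +\sum_{j\in\cN^i}[p_j(\x_j+\bd_{ij})-p_j(\x_j)]
\end{equation}
subject to
\begin{equation}\label{eq:row}
  \sum_{j\in\bN^i}\bd_{ij}=\x_i,\qquad
  \bd_{ij}\ge0\quad\forall j\in\bN^i .
\end{equation}

\item \emph{Network restricted payoff maximization (NRPM):}
$\delta_{ij}=\bd_{ij}$, where $(\z,\bd)$ is any maximizer of $U(\z)$
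subject to~\eqref{eq:row} and
\begin{equation}\label{eq:nrpm}
  \z_i=\x_i+\sum_{j\in\bN^i}(\bd_{ji}-\bd_{ij})
\end{equation}
for all $i\in\cV$.
\end{itemize}

\begin{theorem}\label{th:main}
\ttl{Well-posedness and convergence}
Under (A1), each of SSD, NBRD and NRPM defines a single-valued vector
field $\F$ on $\cS$ with the following properties.
\begin{itemize}
\item[(a)] From every $\x(0)\in\cS$ there is a unique solution, and it
exists for all $t\ge0$.
\item[(b)] The set of equilibrium points in $\cS$ is $\NE$, and it is
non-empty.
\item[(c)] Along every solution, $U(\x(t))$ is nondecreasing and
convergent, and $\x(t)$ converges to a point of $\NE$.
\item[(d)] For any two solutions, $\|\x(t)-\x'(t)\|$ is nonincreasing
in $t$. \fin
\end{itemize}
\end{theorem}

Parts (a)--(c), with convergence to the set $\NE$ in place of
convergence to a point, form the main result of~\cite{MT1}. They
appear there as Theorems~4.3, 5.5 and 6.10, together with Remark~4.1
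and Lemmas~3.4, 4.2, 6.8 and 6.9.

\begin{remark}\label{rem:flat}
\ttl{Densities with a vanishing derivative}
The well-posedness arguments in~\cite{MT1} apply the inverse function
theorem to $u_i$, on the grounds that $u_i'$ never vanishes. This does
not follow from (A1). For example, $p_i(y)=-(y-\frac12)^4$ satisfies
(A1), but $u_i^{-1}(s)=\frac12-\sqrt[3]{s/4}$ is not Lipschitz near
$0$. Our proof never inverts $u_i$, so it covers such payoffs. \fin
\end{remark}

\section{Nonexpansive Flow Balanced Dynamics}\label{sec:general}

In this section, we isolate what the three dynamics have in common and
show that it implies (a)--(d).

\begin{definition}\ttl{Revision map}
A map $T:\cS\to\cS$ is a \emph{revision map} for a set of arcs
$\cB\subseteq\cA$ if, for all $\x,\x'\in\cS$:

\smallskip
\noindent\textbf{(R1)} $\|T(\x)-T(\x')\|\le\|\x-\x'\|$;

\smallskip
\noindent\textbf{(R2)} $T(\x)=\x$ if no arc of $\cB$ is improving at
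$\x$, and $u(\x)^\top(T(\x)-\x)>0$ otherwise. \fin
\end{definition}

\begin{theorem}\label{th:general}
\ttl{Convergence for sums of revision maps}
Assume (A1). Let $T_1,\dots,T_m$ be revision maps for sets of arcs
whose union is $\cA$, and let $c>0$. Then
\[
  \F(\x)=c\sum_{k=1}^m\big(T_k(\x)-\x\big)
\]
has properties (a)--(d) of Theorem~\ref{th:main}.
\end{theorem}

\begin{IEEEproof}
Put $\lambda:=cm$ and $G:=\frac1m\sum_kT_k$. Then $G$ maps $\cS$ into
$\cS$ and satisfies (R1), and the dynamics is
$\dot\x=\lambda(G(\x)-\x)$. Extend $G$ to $\R^N$ by first applying the
Euclidean projection onto $\cS$. The extension is globally Lipschitz,
so the extended equation has a unique solution on $[0,\infty)$ from
each $\x(0)\in\cS$. By variation of constants,
\begin{equation}\label{eq:voc}
  \x(t)=e^{-\lambda t}\x(0)
  +\int_0^t\lambda e^{-\lambda(t-s)}G(\x(s))\,\mathrm{d}s .
\end{equation}
The right side is a weighted average of points of the closed convex
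set $\cS$. Hence $\x(t)\in\cS$, which proves (a).

For two solutions, let $r(t):=e^{\lambda t}\|\x(t)-\x'(t)\|$. By
\eqref{eq:voc} and (R1),
$r(t)\le r(0)+\lambda\int_0^tr(s)\,\mathrm{d}s$. Gr\"onwall's
inequality gives $r(t)\le e^{\lambda t}r(0)$, that is,
$\|\x(t)-\x'(t)\|\le\|\x(0)-\x'(0)\|$. Since any time can serve as the
initial time, (d) follows.

Consider the continuous function $W(\x):=u(\x)^\top\F(\x)$. By (R2),
$\F=0$ on $\NE$ and $W>0$ on $\cS\setminus\NE$. So $\NE$ is the
equilibrium set. Along a solution, $U(\x(t))$ is bounded and has
derivative $W(\x(t))\ge0$. It therefore converges, and
$W(\x(t_n))\to0$ for some sequence $t_n\to\infty$. By compactness, we
may assume that $\x(t_n)\to\x^*\in\cS$. Then $W(\x^*)=0$, so
$\x^*\in\NE$. Applying (d) with the constant solution $\x^*$ shows
that $\|\x(t)-\x^*\|$ is nonincreasing. It tends to zero along $t_n$,
so $\x(t)\to\x^*$. This proves (b) and (c).
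\end{IEEEproof}

The last step is a standard one for contraction semigroups;
cf.~\cite{DS}. It remains to find the revision maps.

\section{Stratified Smith Dynamics}\label{sec:ssd}

For SSD we use one map per arc. Fix a constant $c>0$ that bounds both
$2|u_k|$ and $|u_k'|$ on $[0,1]$ for every $k\in\cV$. With
$\delta_{ij}$ as in~\eqref{eq:ssd}, define
\[
  T_{ij}(\x):=\x+c^{-1}\delta_{ij}(\x)\,(\e_j-\e_i),
  \qquad (i,j)\in\cA .
\]
The next lemma is proved in Appendix~\ref{app:ssd}.

\begin{lemma}\label{lem:ssd}
\ttl{A Smith step is a revision map}
Under (A1), $T_{ij}$ is a revision map for $\{(i,j)\}$. \fin
\end{lemma}

\begin{theorem}\label{th:ssd}
\ttl{Well-posedness and convergence of SSD}
Under (A1), SSD has properties (a)--(d).
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:dyn}, $\F(\x)=c\sum_{(i,j)\in\cA}(T_{ij}(\x)-\x)$. Apply
Lemma~\ref{lem:ssd} and Theorem~\ref{th:general}.
\end{IEEEproof}

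\section{Nodal Best Response Dynamics}\label{sec:nbrd}

We first study the best response of an arbitrary coalition of nodes.
Coalitions of one node will give NBRD, and the coalition of all nodes
will give NRPM.

\subsection{Best Response of a Coalition}

Fix $K\subseteq\cV$. The set of destinations open to node $i$ is
$D_i:=\bN^i$ if $i\in K$, and $D_i:=\{i\}$ otherwise. A
\emph{$K$-plan at} $\x\in\cS$ is a nonnegative $N\times N$ matrix
$\bd$ whose $i$th row vanishes outside $D_i$ and sums to $\x_i$, for
every $i$. Its \emph{outcome} is the state $\z\in\cS$ with
$\z_j=\sum_i\bd_{ij}$. The plan is \emph{optimal} if it maximizes
$U(\z)$ among the $K$-plans at $\x$. Borrowing the term
from~\cite{Hajek}, we call it \emph{balanced} if
\begin{equation}\label{eq:balanced}
  \bd_{ij}>0 \text{ and } k\in D_i
  \quad\Longrightarrow\quad u_j(\z_j)\ge u_k(\z_k).
\end{equation}

Optimal plans exist by compactness, and every optimal plan is
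balanced. Indeed, if~\eqref{eq:balanced} fails, then shifting mass
from $\bd_{ij}$ to $\bd_{ik}$ raises $U(\z)$ at the initial rate
$u_k(\z_k)-u_j(\z_j)>0$. The following two lemmas are proved in
Appendix~\ref{app:coalition}.

\begin{lemma}\label{lem:compare}
\ttl{Comparison of balanced plans}
Assume (A1). Let $\bd$ and $\bd'$ be balanced $K$-plans at $\x$ and
$\x'$, with outcomes $\z$ and $\z'$. Then
$\|\z-\z'\|\le\|\x-\x'\|$. \fin
\end{lemma}

Taking $\x'=\x$ shows that all balanced $K$-plans at $\x$, including
the optimal ones, have the same outcome. We denote it by $Z_K(\x)$.

\begin{lemma}\label{lem:coalition}
\ttl{A best response is a revision map}
Under (A1), $Z_K$ is a revision map for
$\{(i,j)\in\cA\mid i\in K\}$. \fin
\end{lemma}

\subsection{Convergence of NBRD}

\begin{theorem}\label{th:nbrd}
\ttl{Well-posedness and convergence of NBRD}
Under (A1), the outflows of NBRD are uniquely determined, and NBRD has
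properties (a)--(d).
\end{theorem}

\begin{IEEEproof}
An $\{i\}$-plan at $\x$ is specified by its $i$th row, which can be
any vector satisfying~\eqref{eq:row}. Its outcome is
\begin{equation}\label{eq:single}
  \z=\x+\sum_{j\in\cN^i}\bd_{ij}(\e_j-\e_i),
\end{equation}
and in particular $\z_i=\bd_{ii}$. The objective~\eqref{eq:nbrd} thus
equals $U(\z)-\sum_{k\ne i}[p_k(\x_k)-p_k(0)]$, where the sum does not
depend on the plan. So its maximizers are the $i$th rows of the
optimal $\{i\}$-plans. These plans have outcome $Z_{\{i\}}(\x)$, which
determines the row through~\eqref{eq:single}. Summing over $i$ gives
\[
  \F(\x)=\sum_{i\in\cV}\big(Z_{\{i\}}(\x)-\x\big).
\]
Apply Lemma~\ref{lem:coalition} and Theorem~\ref{th:general}.
\end{IEEEproof}

\section{Network Restricted Payoff Maximization}\label{sec:nrpm}

The centralized dynamics needs no further lemma.

\begin{theorem}\label{th:nrpm}
\ttl{Well-posedness and convergence of NRPM}
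Under (A1), the vector field of NRPM does not depend on the choice of
maximizer, and NRPM has properties (a)--(d).
\end{theorem}

\begin{IEEEproof}
The constraints~\eqref{eq:row}, imposed for all $i$, say that $\bd$ is
a $\cV$-plan at $\x$. Given them, \eqref{eq:nrpm} says that $\z$ is
its outcome. Hence every maximizer yields
\[
  \F(\x)=\z-\x=Z_{\cV}(\x)-\x .
\]
Apply Lemma~\ref{lem:coalition} and Theorem~\ref{th:general}.
\end{IEEEproof}

Theorems~\ref{th:ssd}, \ref{th:nbrd} and~\ref{th:nrpm} together prove
Theorem~\ref{th:main}.

\begin{remark}\ttl{Intermediate levels of coordination}
Let $K_1,\dots,K_m$ be any coalitions that cover $\cV$. Under (A1),
Lemma~\ref{lem:coalition} and Theorem~\ref{th:general} also give
(a)--(d) for $\dot\x=\sum_k(Z_{K_k}(\x)-\x)$. \fin
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For strictly concave $C^2$ cumulative payoffs, we expressed SSD, NBRD
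and NRPM through nonexpansive maps of the simplex, using one map per
arc, one per node and one for the whole network, respectively. This
gave a common proof of well-posedness and of convergence to a single
Nash equilibrium. The proof identifies the limit by compactness and
gives no rate of convergence. Finding a rate in terms of the network
and the payoffs is a natural next question.

\appendices

\section{Proof of Lemma~\ref{lem:ssd} (SSD)}\label{app:ssd}

Regard~\eqref{eq:ssd} as a function of $(\x_i,\x_j)\in[0,1]^2$. It is
nondecreasing in $\x_i$ and nonincreasing in $\x_j$. By the choice of
$c$, it is $c$-Lipschitz in each variable and satisfies
$0\le\delta_{ij}\le c\,\x_i$. The last bound shows that $T_{ij}$ maps
$\cS$ into $\cS$.

Let $\bv:=\x-\x'$. Changing one variable at a time gives
\[
  c^{-1}\big(\delta_{ij}(\x)-\delta_{ij}(\x')\big)
  =\alpha\bv_i-\beta\bv_j
\]
for some $\alpha,\beta\in[0,1]$. Entries $i$ and $j$ of
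$T_{ij}(\x)-T_{ij}(\x')$ are therefore
\[
  (1-\alpha)\bv_i+\beta\bv_j
  \quad\text{and}\quad
  \alpha\bv_i+(1-\beta)\bv_j .
\]
Their absolute values sum to at most $|\bv_i|+|\bv_j|$, and the other
entries agree with those of $\bv$. This proves (R1).

The integrand in~\eqref{eq:ssd} is continuous, nonnegative and largest
at $y=\x_i$. So $\delta_{ij}(\x)>0$ exactly when $(i,j)$ is improving
at $\x$. Since
\[
  u(\x)^\top(T_{ij}(\x)-\x)
  =c^{-1}\delta_{ij}(\x)\,[u_j(\x_j)-u_i(\x_i)],
\]
(R2) follows. \hfill$\blacksquare$

\section{Proofs of Results on Coalitions}\label{app:coalition}

\subsection{Proof of Lemma~\ref{lem:compare}}

Let
\begin{align*}
  J&:=\{j\mid \z_j>\z'_j\},\\
  I&:=\{i\mid \bd_{ij}>0\text{ for some }j\in J\}.
\end{align*}
Under $\bd$, the set $J$ receives mass only from $I$, so
$\z(J)\le\x(I)$.

Under $\bd'$, the set $I$ sends mass only to $J$. To see this, suppose
that $\bd'_{ik}>0$ with $i\in I$ and $k\notin J$, and choose $j\in J$
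with $\bd_{ij}>0$. Then $j,k\in D_i$, and
\[
  u_j(\z_j)\ge u_k(\z_k)\ge u_k(\z'_k)\ge u_j(\z'_j)>u_j(\z_j).
\]
The four steps use, in order, that $\bd$ is balanced, that
$\z_k\le\z'_k$, that $\bd'$ is balanced, and that $\z'_j<\z_j$. This
is a contradiction, so $\z'(J)\ge\x'(I)$. By~\eqref{eq:tv},
\begin{align*}
  \tfrac12\|\z-\z'\|&=\z(J)-\z'(J)\\
  &\le\x(I)-\x'(I)\le\tfrac12\|\x-\x'\|,
\end{align*}
as claimed. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:coalition}}

Lemma~\ref{lem:compare} gives (R1). For (R2), consider the plan
$\bd=\operatorname{diag}(\x)$, in which nobody moves. Its outcome is
$\x$, and it is balanced exactly when no arc $(i,j)$ with $i\in K$ is
improving at $\x$. In that case $Z_K(\x)=\x$. Otherwise the plan is
not optimal, and the concavity of $U$ gives
\[
  0<U(Z_K(\x))-U(\x)\le u(\x)^\top\big(Z_K(\x)-\x\big).
\]
This proves (R2). \hfill$\blacksquare$

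\end{document}
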